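# Oracle-Efficient Reinforcement Learning That Competes with Any Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with a resettable simulator can try many futures from one state, while an episodic learner sees only one. Hussing et al. (2024) showed that regression closes this gap for the planner that evaluates $K$ given policies and follows the best. We show that regression closes it for all planners, except on histories that no policy can reach with noticeable probability.

Given any planner that makes $n$ adaptive simulator calls, our algorithm solves polynomially many batch squared-error regression problems on data from ordinary episodes. It outputs a policy that uses no simulator. Up to $\varepsilon$, this policy earns what the planner is guaranteed when its simulator may be wrong on a set of histories that every policy enters with probability at most $\delta$. The cost is polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the length of the planner's transcript. The algorithm needs no coverage assumption and predicts only what the planner observes.

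For sparse sampling, nested rollouts and UCT, and for every planner in a deterministic environment, the benchmark is within $n\delta$ of the planner's exact value. Two exponential lower bounds show that the exact value cannot be matched in general, and that value function oracles alone do not suffice.

## 1 Introduction

Many algorithms that cope with very large state spaces depend on resets. Rollout methods, sparse sampling (Kearns et al., 2002) and tree search (Kocsis and Szepesvári, 2006) all return to a state they have already seen and draw another transition from it. A learner in the episodic setting cannot do this, and may never see the same state twice.

Hussing et al. (2024) give a way around this difficulty in one case. Their MaxIteration algorithm competes with approximate *max-following*, which at each state acts as the most valuable of $K$ constituent policies would. With resets, max-following is easy to implement by rolling out every constituent from the current state (Chang et al., 2004). MaxIteration can be read as replacing these rollouts by regression. It works forward in time, so that each regressor is trained on the distribution where it will be used.

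Max-following can be far from optimal, and a regression oracle does not in general yield an optimal policy (Golowich et al., 2024). This leaves open how much of the range between the two is accessible to supervised learning. We show that it includes everything that can be achieved robustly by search, whatever the search procedure.

### 1.1 Results

Our main result is GraftIteration, a reduction that takes a planner as a black box and learns to compete with it without resets (Algorithm 2, Theorem 3.1). The planner may choose which state to revisit using everything it has seen. The reduction has to overcome three obstacles that do not arise for max-following.

1. **The planner can never be run.** Its search tree has many branches, and an episode supplies one. We graft the real branch into a tree whose other branches are predicted.
2. **Predictors are trained on the outputs of other predictors.** The natural error recursion grows exponentially in $n$. We replace it by a pointwise comparison of likelihoods, under which errors add (Lemma 3.2).
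3. **The planner selects branches in hindsight.** The learner must choose its one branch in advance, and guessing succeeds with exponentially small probability. We learn where the planner tends to go and decline to answer calls that the resulting data do not cover. We then prove that nearly all such calls lie in a set that *every* policy is unlikely to enter (Lemma 3.4).

Section 4 studies the benchmark. For the standard planners it is essentially their exact value (Lemma 4.1). In particular, max-following followed by any constant number of rounds of approximate policy iteration is learnable with polynomially many regressions (Corollary 4.3).

Our oracle is stronger than that of Hussing et al., because its inputs include part of the planner's transcript. Some such strengthening is unavoidable: value functions of all policies, under all rewards, are not enough (Observation 4.5).

### 1.2 Related work

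The closest work is Hussing et al. (2024). We take from it the forward use of a batch oracle, which also appears in the forward training of Ross and Bagnell (2010). We also take the idea of competing with the worst member of a class of approximate benchmarks. Laidlaw et al. (2024) use regression to implement another specific procedure, a few steps of value iteration from the random policy, under a gap condition.

Resets are known to add power. With linear optimal action values and a gap, episodic learning is exponentially hard (Wang et al., 2021), while revisiting states makes it tractable (Li et al., 2021). Mhammedi et al. (2024) obtain further guarantees from resets under coverability. For block MDPs, Rohatgi and Foster (2025) show that regression on one observation suffices with resets, while reward-free learning without them requires regression on two. These results concern particular structural classes, and ours concerns arbitrary MDPs and planners. The hardness result of Golowich et al. (2024) is for regression on one observation, so it does not apply to our oracle.

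Ross and Bagnell (2012) reduce control to learning a transition model, with a bound that depends on a given exploration distribution. Expert iteration (Anthony et al., 2017) distills a search procedure, but needs a simulator to run it. Predicting only observable or decision-relevant quantities is the idea behind predictive state representations (Littman et al., 2001) and MuZero (Schrittwieser et al., 2020). Our theorem gives a guarantee for this idea under arbitrary search.

Three ingredients of the proof have antecedents elsewhere. We describe a random tree from one distinguished path, as in Lyons et al. (1995). We embed one real interaction in a simulated execution, as in Håstad et al. (2010). We factor a distribution over histories into the agent's part and nature's part, as in the sequence form of von Stengel (1996).

## 2 Preliminaries

We consider an episodic MDP with states $\mathcal S$, actions $\mathcal A$, transitions $P$ and horizon $H$. We take $\mathcal S$ countable so that we can write sums. No bound depends on its size. Actions are bit strings of a fixed length. Episodes start at a fixed state $s_0$, and a random start is modeled by the first transition.

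A *history* of depth $h$ is a sequence $x=(s_0,a_0,\dots,s_h)$. We write $P(x)$ for the product of its transition probabilities, and $P(\cdot\mid x,a)$ for $P(\cdot\mid s_h,a)$. Rewards are nonnegative, and the total reward $r(x)$ of an episode lies in $[0,1]$. Policies may be randomized and history dependent. The expected return of $\pi$ is $V(\pi)$.

A planner sees states through a known *observation map* $o:\mathcal S\to\{0,1\}^b$. An observation might contain the last reward, some features, or the output of a heuristic. It may also be the entire state.

**Definition 2.1 (Planner).** A planner $\mathcal P$ draws coins $\omega\in\{0,1\}^\ell$ and builds a tree in $n$ calls, starting from a root node $0$ with state $s_0$. Its *transcript* after $t$ calls is $T_t=(\omega,o_1,\dots,o_t)$.

As a function of $T_{t-1}$, call $t$ specifies a parent node $u_t<t$ of depth less than $H$, an action $a_t$, and whether the call is *committed*. The simulator creates node $t$ with a fresh state $s_t\sim P(\cdot\mid s_{u_t},a_t)$ and answers $o_t=o(s_t)$.

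For every transcript, the committed nodes form a path of length $H$ from the root. The value $V(\mathcal P)$ is the expected reward along this path.

The committed calls are the planner's actual episode, and the others are its search. An algorithm that trains with resets and then executes a policy is the case in which the committed calls come last. The *history of a node* consists of the states and actions on the path to it. We write $c\preceq t$ if $c$ equals $t$ or is an ancestor of $t$. An action together with a transcript can be encoded in
$$L=\log_2|\mathcal A|+\lceil\log_2(n+1)\rceil+\ell+nb$$
bits.

**Definition 2.2 (Regression oracle).** A query is an efficient sampler that uses at most one episode and outputs an input $\xi$ and a label $y\in[0,1]$. The oracle $\mathcal O_\alpha$ returns a $[0,1]$-valued function $f$ with
$$\mathbb E\big[(f(\xi)-\mathbb E[y\mid\xi])^2\big]\le\alpha .$$

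Our inputs consist of a history and a bit string. We need the guarantee only on the queries that our algorithm makes.

The oracle also learns labels of up to $L$ bits. Suppose a sampler either discards its sample or outputs $(\xi,y)$, and let $\mu$ be the sub-probability law of its output. The subroutine $\mathsf{Learn}$ regresses each bit of $y$ on $\xi$ and the preceding bits, mapping discarded samples to a dummy input. The product of the fitted conditionals is a distribution $q(y\mid\xi)$ with
$$\sum_{\xi,y}\big|\mu(\xi,y)-\mu(\xi)\,q(y\mid\xi)\big|\le 2L\sqrt\alpha. \tag{1}$$
To see this, replace the true conditionals by the fitted ones, starting with the last bit. Each replacement moves the law by at most $2\sqrt\alpha$ in $\ell_1$. We can sample from $q$ and evaluate the probability of any prefix.

A planner can repeat a random transition until it gets the outcome it wants. It can therefore visit histories that no episodic learner will ever see. Our benchmark gives it no credit for what it observes there.

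**Definition 2.3 (Faithful simulators).** A set $R$ of histories, closed under extension, is *$\delta$-negligible* if every policy enters $R$ with probability at most $\delta$.

A simulator is *$\delta$-faithful* if, for some $\delta$-negligible $R$, it draws all states from $P$ and answers $o_t=o(s_t)$ whenever the history of $u_t$ is outside $R$. Its other answers may depend arbitrarily on everything drawn so far.

The benchmark $V_\delta(\mathcal P)$ is the infimum of the planner's expected return over all $\delta$-faithful simulators.

## 3 The GraftIteration learning algorithm

Fix a call $t$ and a transcript $T_{t-1}$. Let $d$ be the depth of $u_t$, and let
$$0=v_0,\ v_1,\ \dots,\ v_d=u_t,\ v_{d+1}=t$$
be the path to $t$. We write $x_h$ for the history of $v_h$. For $h\le d$, we write $z_h=T_{v_{h+1}-1}$ for the transcript just before $v_{h+1}$ was created. In general, a *level-$h$ stub* is a transcript $z=T_{c-1}$ for which $u_c$ has depth $h$. It determines the node $c$, its ancestors, and the action $a_c$.

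**Predictors.** The algorithm runs the planner with only some nodes *real*. The real nodes form an ancestor-closed set $X$ and carry states $s_X$. The other nodes carry no state. Call $t$ is answered by drawing from a *predictor*
$$p_{t,h}(\cdot\mid x_h,T_{t-1}),$$
where $v_h$ is the deepest real node on the path to $t$. Define the weight
$$\Lambda(T_t,s_X)=2^{-\ell}\prod_{c\in X\setminus\{0\}}P(s_c\mid s_{u_c},a_c)\ \prod_{j\le t}p_{j,h(j)}(o_j\mid x^{j},T_{j-1}). \tag{2}$$
Here $h(j)$ and $x^j$ are the depth and history of the deepest real node on the path to $j$. We allow $X$ to contain node $t+1$, whose position is determined by $T_t$. When $X$ is a path carrying the history $x$, we write $\Lambda(T_t,x)$.

For a stub $z=T_{c-1}$, let the path to $u_c$ be real and carry $x$. Define $\lambda(z\mid x)$ to be (2) without its transition factors, so that
$$\Lambda(z,x)=P(x)\,\lambda(z\mid x).$$
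Set $\lambda(z\mid x)=0$ if the actions of $x$ differ from those on the path. The learner can compute $\lambda$ from the predictors for calls before $c$.

**Guides.** A *guide* $q_{t,h}(a,z\mid x_h)$ predicts the next action on the path to call $t$, together with the stub $z_h$. Since a stub determines its action, we abbreviate this to $q_{t,h}(z\mid x_h)$. The action marginals of the guides form a policy $\pi_t$. We write $\pi_t(x)$ for the product of its action probabilities along $x$.

Given a threshold $C\ge1$, call $t$ is *blocked at level $h\le d$* if
$$\lambda(z_h\mid x_h)>C\,\pi_t(x_h)\,q_{t,h}(z_h\mid x_h). \tag{3}$$
The predictor $p_{t,h}$ is defined by three cases.

- If call $t$ is blocked at some level at most $\min(h,d)$, it answers $0^b$.
- Otherwise, if $h=d+1$, it answers $o(s_t)$.
- Otherwise, it draws from a learned distribution $\hat p_{t,h}(\cdot\mid x_h,T_{t-1})$.

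Algorithm 1 produces a transcript in which the first $h$ steps of the path to call $t$ are real. It plays all but the last of these steps, invents a search that could have led there, plays the last step, and lets the search continue.

---

**Algorithm 1** $\mathsf{Graft}(t,h)$

If $h=0$, run calls $1,\dots,t-1$ with only the root real. Output $(T_{t-1},s_0)$ with probability $1/C$, and otherwise discard. If $h\ge1$:

1. Start an episode and play $\pi_t$ for $h-1$ steps, reaching $x$.
2. Draw $(a,z)\sim q_{t,h-1}(\cdot\mid x)$. Discard unless $z=T_{c-1}$ is a level-$(h-1)$ stub with $c\le t$, $a=a_c$ and $\lambda(z\mid x)>0$.
3. Play $a$, reaching $x'$.
4. Resume the planner from $z$ through call $t-1$, with the path to $c$ real and carrying $x'$.
5. Discard unless $c\preceq t$ and call $t$ is unblocked at levels $0,\dots,h-1$.
6. Output $(T_{t-1},x')$ with probability $\lambda(z\mid x)\big/\big(C\pi_t(x)q_{t,h-1}(z\mid x)\big)$, and otherwise discard.

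---

**Algorithm 2** $\mathsf{GraftIteration}(\mathcal P)$

1. For $t=1,\dots,n$:
   - For $h=0,\dots,H-1$, obtain $q_{t,h}$ from $\mathsf{Learn}$. Draw samples from $\mathsf{Graft}(t,h)$ and discard those with $d<h$. The input is $x_h$, and the label is the action of $z_h$ followed by $z_h$.
   - For $h=H-1,\dots,0$, obtain $\hat p_{t,h}$ from $\mathsf{Learn}$. Draw samples from $\mathsf{Graft}(t,h+1)$. The input is $(x_h,T_{t-1})$, and the label is drawn from $p_{t,h+1}(\cdot\mid x_{h+1},T_{t-1})$.
2. Return the policy $\hat\pi$ that runs $\mathcal P$ with the root and the committed nodes real, playing each committed call in the environment.

---

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$. For any MDP and any planner $\mathcal P$ making $n$ calls, set*
$$C=\frac{16n^3H}{\delta\varepsilon},\qquad \kappa=\frac{\varepsilon^2}{32n^2H^2},\qquad \alpha=\Big(\frac{\kappa}{2LC}\Big)^2 .$$
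*Then $\mathsf{GraftIteration}(\mathcal P)$ makes at most $2nHL$ queries to $\mathcal O_\alpha$, uses no resets, and outputs $\hat\pi$ with*
$$V(\hat\pi)\ge V_\delta(\mathcal P)-\varepsilon .$$
*Each sampler, and $\hat\pi$ itself, uses $\mathrm{poly}(n,H,L)$ arithmetic operations, planner steps and evaluations of returned regressors.*

The rest of this section proves the theorem. We fix the functions returned by the oracle and put $\eta=\varepsilon/(4nH)$. Note that $(1+\eta)^{nH+1}\le2$ and $nH\kappa\le1$.

### 3.1 What the oracle guarantees

Let $M_{t,h}(T_{t-1},x_h)$ equal $\Lambda(T_{t-1},x_h)$ if $h\le d+1$ and call $t$ is unblocked at all levels below $h$. Let it be zero otherwise.

The output law of $\mathsf{Graft}(t,h)$ is exactly $M_{t,h}/C$. This is immediate for $h=0$. For $h\ge1$, an output determines the stub $z=z_{h-1}$ that produced it. Steps 1 and 2 contribute $P(x)\pi_t(x)q_{t,h-1}(z\mid x)$, and step 6 turns this into $P(x)\lambda(z\mid x)/C$. Steps 3 and 4 supply the remaining factors of (2). By (3), the probability in step 6 is at most one, and every unblocked pair with $P(x)\lambda(z\mid x)>0$ can be proposed.

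**Guides.** Let $m_{t,h}(x,z)$ be the total $M_{t,h}$-weight of outcomes with $d\ge h$, $x_h=x$ and $z_h=z$. Let $m_{t,h}(x,a)$ be its sum over stubs with action $a$, and $m_{t,h}(x)$ its sum over all stubs. Multiplying (1) by $C$ gives
$$\sum_{x,z}\big|m_{t,h}(x,z)-m_{t,h}(x)q_{t,h}(z\mid x)\big|\le\kappa,\qquad
\sum_{x,a}\big|m_{t,h}(x,a)-m_{t,h}(x)\pi_t(a\mid x)\big|\le\kappa. \tag{4}$$

**Predictors.** Let $c$ be a node whose parent has depth $h$ and history $x$. Define
$$G_c(T_t,x)=\sum_s P(s\mid x,a_c)\prod_{j\le t:\ c\preceq j}p_{j,h+1}\big(o_j\mid(x,a_c,s),T_{j-1}\big).$$
This is the likelihood of the answers in the subtree of $c$ when $c$ is real, its descendants are not, and its state is summed out. For $c\preceq t$, put
$$p^*_{t,h}(o_t\mid x,T_{t-1})=\frac{G_c(T_t,x)}{G_c(T_{t-1},x)},$$
with $p^*_{t,h}=p_{t,h}$ if the denominator vanishes. Also put
$$\bar\Lambda_{t,h}(T_{t-1},x)=\sum_s\Lambda\big(T_{t-1},(x,a_c,s)\big),\qquad c=v_{h+1}.$$

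The factors of $\Lambda$ that involve $s$ are exactly those in $G_c$. So on inputs unblocked through level $h$, the conditional law of the label used to train $\hat p_{t,h}$ is $p^*_{t,h}$. On the other inputs, both $p^*_{t,h}$ and $p_{t,h}$ are the point mass at $0^b$. Hence (1) gives
$$\sum_{T_{t-1}:\,d\ge h}\ \sum_{x}\bar\Lambda_{t,h}(T_{t-1},x)\,\big\|p^*_{t,h}(\cdot\mid x,T_{t-1})-p_{t,h}(\cdot\mid x,T_{t-1})\big\|_1\le\kappa. \tag{5}$$
This bound covers all inputs, including those produced by mistakes of earlier predictors. It holds however poor the guides are.

### 3.2 Pruning real nodes

The *full run* is the run in which every node is real. It answers truthfully except at blocked calls, and its law after $t$ calls is $\Lambda(T_t,s_{\{0,\dots,t\}})$. It is used only in the analysis.

For a call $j$ and a level $h$ at most the depth of $u_j$, the pair $(j,h)$ *belongs to* the node $c$ of depth $h+1$ on the path to $j$. The pair *fails* if
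$$p^*_{j,h}(o_j\mid x,T_{j-1})>(1+\eta)\,p_{j,h}(o_j\mid x,T_{j-1}),$$
where $x$ is the history of the parent of $c$. Failure depends only on the transcript and on the states of proper ancestors of $c$.

**Lemma 3.2 (Pruning).** *Fix $T_t$, an ancestor-closed set $X\subseteq\{0,\dots,t\}$ containing the root, and states $s_X$. Let $I$ indicate that no pair $(j,h)$ with $j\le t$ that belongs to a node outside $X$ fails. Then*
$$\sum_{(s_c)_{c\notin X}}\Lambda(T_t,s_{\{0,\dots,t\}})\,I\ \le\ (1+\eta)^{nH}\,\Lambda(T_t,s_X). \tag{6}$$
*Moreover, the probability that some pair fails in the full run is at most $\varepsilon/4$.*

*Proof.* Sum out the nodes outside $X$ in decreasing order. When we reach $c$, it is a leaf of the current real set. The remaining failure indicators belong to nodes numbered at most $c$, so none involves $s_c$.

Let $h$ be the depth of the parent of $c$. Summing over $s_c$ produces the factor $G_c(T_t,x)$. This factor is either zero or telescopes to the product of $p^*_{j,h}(o_j\mid\cdot)$ over the calls $j\le t$ with $c\preceq j$. If no pair belonging to $c$ fails, it is therefore at most
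$$\prod_{j\le t:\ c\preceq j}(1+\eta)\,p_{j,h}(o_j\mid x,T_{j-1}).$$
Apart from the powers of $1+\eta$, these are the factors that (2) assigns to those calls once $c$ is no longer real. Each of the at most $nH$ pairs is used once, which proves (6).

If some pair fails, let $t$ be the first call with a failure and $h$ the largest level at which it fails. Take $X=\{v_0,\dots,v_{h+1}\}$. A pair $(j,h')$ with $j\le t$ that belongs to a node outside $X$ has either $j<t$, or $j=t$ and $h'>h$. No such pair fails. Applying (6) to each transcript separately bounds the probability of this choice of $(t,h)$ by
$$(1+\eta)^{nH}\sum_{T_{t-1},x}\bar\Lambda_{t,h}(T_{t-1},x)\sum_o p^*_{t,h}(o\mid\cdot)\,\mathbf 1\big\{p^*_{t,h}(o\mid\cdot)>(1+\eta)p_{t,h}(o\mid\cdot)\big\}.$$
When $p^*>(1+\eta)p$, we have $p^*\le\frac{1+\eta}{\eta}(p^*-p)$. By (5), the display is at most $2\kappa/\eta$. Summing over $(t,h)$ gives $2nH\kappa/\eta=\varepsilon/4$. ∎

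### 3.3 Conservation of weight

The path to call $t$ is selected in hindsight, so the weights $\Lambda(T_{t-1},x_h)$ need not sum to one. We next show that they are nearly conserved from each level to the next.

Fix $t$, a level-$h$ stub $z=T_{c-1}$ with $c\le t$, and a history $x$ for the parent of $c$. Resume the planner from $z$ in two ways.

- In the first, only the path to $u_c$ is real. Let $g_t(x,z)$ be the probability that $c\preceq t$.
- In the second, $c$ is real too, with a state drawn from $P(\cdot\mid x,a_c)$. Let $g^+_t(x,z)$ be the probability that $c\preceq t$.

For stubs with $c>t$, set $g_t=g_t^+=0$.

**Lemma 3.3 (Conservation).** *For every $t$ and $h<H$, with sums over depth-$h$ histories and level-$h$ stubs,*
$$\sum_{x,z}P(x)\lambda(z\mid x)\,\big|g^+_t(x,z)-g_t(x,z)\big|\le n\kappa, \tag{7}$$
$$\sum_{x,z}P(x)\lambda(z\mid x)\le 2n. \tag{8}$$

*Proof.* Consider the law of the next answer given the transcript in the two resumed runs. For a call $j$ outside the subtree of $c$, the laws agree. For $c\preceq j$, the law is $p_{j,h}$ in the first run and, by Bayes' rule, $p^*_{j,h}$ in the second. Coupling the runs one call at a time gives
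$$|g_t^+-g_t|\le\sum_{j=c}^{t-1}\mathbb E^{+}\Big[\mathbf 1\{c\preceq j\}\,\|p^*_{j,h}-p_{j,h}\|_1\Big],$$
where $\mathbb E^+$ refers to the second run. Multiply by $P(x)\lambda(z\mid x)$ and sum over $(x,z)$. The path to $j$ has at most one node of depth $h+1$, so the term for $j$ becomes the left side of (5) for $(j,h)$. This proves (7).

Let $Z_{t,h}=\sum_{x,z}P(x)\lambda(z\mid x)g_t(x,z)$. This is the total weight $\Lambda(T_{t-1},x_h)$ of outcomes with $d\ge h$. We have $Z_{t,0}=1$, and
$$Z_{t,h+1}\le\sum_{x,z}P(x)\lambda(z\mid x)g^+_t(x,z)\le Z_{t,h}+n\kappa .$$
Thus $Z_{t,h}\le1+nH\kappa\le2$. Stubs with $c=t$ have $g_t=1$, so they contribute at most $2$ to the sum in (8). Summing over $t$ proves (8). ∎

### 3.4 Blocked calls are out of reach

**Lemma 3.4.** *There is a $\delta$-negligible set $R$ with the following property. In the full run, the probability that no pair fails and some blocked call has its parent's history outside $R$ is at most $\varepsilon/2$.*

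*Proof.* Fix $t$ and drop it from subscripts. We first factor the weights $m_h$ into the policy $\pi$ and a substitute for the transitions. Define
$$N(s\mid x,a)=\frac{m_{h+1}((x,a,s))}{\sum_{s'}m_{h+1}((x,a,s'))}$$
for $x$ of depth $h$, taking $m_H=0$ and $N=P$ when the denominator vanishes. Let $N(x)$ be the product of these probabilities along $x$. We claim that
$$e_h:=\sum_x\big(m_h(x)-\pi(x)N(x)\big)_+\le h(n+1)\kappa. \tag{9}$$

We have $e_0=0$. Whether call $t$ is blocked at a level up to $h$ is determined by $(x_h,z_h)$, since the earlier stubs are prefixes of $z_h$. Let $U(x,z)$ indicate that it is unblocked below level $h$. Summing over stubs with action $a$,
$$m_h(x,a)=\sum_z P(x)\lambda(z\mid x)\,U(x,z)\,g(x,z),$$
$$\sum_s m_{h+1}((x,a,s))\le\sum_z P(x)\lambda(z\mid x)\,U(x,z)\,g^+(x,z).$$
By the definition of $N$,
$$e_{h+1}=\sum_{x,a}\Big(\sum_s m_{h+1}((x,a,s))-\pi(x)N(x)\pi(a\mid x)\Big)_+ .$$
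Insert $m_h(x,a)$ and $m_h(x)\pi(a\mid x)$ between the two terms. The three resulting sums are at most $n\kappa$ by (7), at most $\kappa$ by (4), and at most $e_h$. This proves (9).

Put $D=n/\delta$, and let $R_t$ consist of the histories that have a prefix $x$ with $N(x)>D\,P(x)$. Under *any* policy in the true MDP, $N(x_h)/P(x_h)$ is a nonnegative supermartingale that starts at one. By Ville's maximal inequality, it ever exceeds $D$ with probability at most $1/D$. Hence $R=\bigcup_tR_t$ is $\delta$-negligible.

Let $B$ be the set of pairs $(x,z)$ at level $h$ that satisfy (3) and have $x\notin R$. Then
$$
\begin{aligned}
\sum_B m_h(x,z)
&\le \kappa+e_h+\sum_B\pi(x)N(x)\,q_h(z\mid x) &&\text{by (4) and (9)}\\
&\le \kappa+e_h+D\sum_B P(x)\pi(x)\,q_h(z\mid x) &&\text{since }x\notin R\\
&\le \kappa+e_h+\frac DC\sum_B P(x)\lambda(z\mid x) &&\text{by (3)}\\
&\le 2nH\kappa+\frac{2nD}{C} &&\text{by (8) and (9).}
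\end{aligned}
$$

Now consider the event in the full run that no pair fails, that $h$ is the lowest level at which call $t$ is blocked, and that $x_h\notin R$. Apply (6) after $t-1$ calls with $X=\{v_0,\dots,v_h\}$. It bounds the probability of this event by $2\sum_Bm_h(x,z)$.

If the history of $u_t$ is outside $R$, then so are all its prefixes. A union bound over $(t,h)$ therefore bounds the probability in the lemma by
$$4n^2H^2\kappa+\frac{4n^3H}{\delta C}=\frac{\varepsilon^2}{8}+\frac\varepsilon4\le\frac\varepsilon2 .\qquad∎$$

### 3.5 Proof of Theorem 3.1

Let $E$ be the event in the full run that no pair fails and every blocked call has its parent's history in $R$. Lemmas 3.2 and 3.4 give $\Pr[E]\ge1-3\varepsilon/4$.

Consider the simulator that answers $0^b$ when the call is blocked and its parent's history is in $R$, and answers truthfully otherwise. It is $\delta$-faithful. With the same coins and state draws, its run coincides with the full run on $E$. Writing $r$ for the reward of the committed path,
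$$\mathbb E_{\rm full}[r\,\mathbf 1_E]\ge V_\delta(\mathcal P)-3\varepsilon/4 .$$

A call is declared committed before it is answered. So the law of a run of $\hat\pi$ is $\Lambda(T_n,s_X)$, where $X$ is the committed path of $T_n$. The reward depends only on $(T_n,s_X)$, and (6) gives
$$V(\hat\pi)\ge(1+\eta)^{-nH}\,\mathbb E_{\rm full}[r\,\mathbf 1_E]\ge\mathbb E_{\rm full}[r\,\mathbf 1_E]-nH\eta\ge V_\delta(\mathcal P)-\varepsilon .$$

There are $2nH$ uses of $\mathsf{Learn}$, each with at most $L$ queries. Evaluating $p_{t,h}$ requires the tests (3), which in turn evaluate earlier predictors. All of these evaluations are at prefixes of the same transcript and the same history. There are at most $n(H+1)$ distinct ones, so storing their values gives polynomial time. ∎

**The regression targets.** The target of a guide does not depend on $P$, because $P(x)$ cancels in $m_{t,h}(x,z)/m_{t,h}(x)$. For guides, the oracle assumption is therefore purely computational. The target $p^*_{t,h}$ of a predictor is a ratio of two one-step backups of known functions.

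Neither kind of target requires predicting irrelevant parts of the state. Suppose a feature map $\phi$ determines the observation and evolves as a controlled Markov chain. If the regressors returned so far see states only through $\phi$, then so does the next target.

## 4 The faithful-simulator benchmark

We now relate $V_\delta(\mathcal P)$ to the exact value $V(\mathcal P)$. A planner has *fixed shape* if its parents $u_1,\dots,u_n$ are determined by its coins. Its actions may still depend on the whole transcript. Sparse sampling and nested rollouts have fixed shape. So does UCT with a fixed number of full-length rollouts from each state of the episode.

**Lemma 4.1 (Faithful simulators preserve the value of standard planners).** *Suppose that $\mathcal P$ has fixed shape, or that all transitions after the first are deterministic. Then $V_\delta(\mathcal P)\ge V(\mathcal P)-n\delta$.*

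The proof is in Appendix B. The second case covers beam search, best-first search and backtracking on deterministic problems drawn from an arbitrary distribution.

**Corollary 4.2.** *In either case of Lemma 4.1, GraftIteration with $\delta=\varepsilon/n$ outputs $\hat\pi$ with $V(\hat\pi)\ge V(\mathcal P)-2\varepsilon$.*

One application continues the improvement that max-following begins. Given constituent policies $\pi^1,\dots,\pi^K$, include "act as $\pi^k$ would" among the actions. Fix a tolerance $\beta\in(0,1)$.

Let $\mathcal G_0$ consist of the Markov policies that, at every time $h$ and reachable state $s$, follow a random constituent whose expected value is at least $\max_kV_h^k(s)-\beta$. Let $\mathcal G_{j+1}$ consist of the Markov policies $\pi'$ for which some $\pi\in\mathcal G_j$ satisfies
$$\mathbb E_{a\sim\pi'_h(s)}\,Q_h^\pi(s,a)\ge\max_aQ_h^\pi(s,a)-\beta$$
at every such $(h,s)$, where $Q^\pi$ is the action value function. Thus $\mathcal G_J$ describes approximate max-following followed by $J$ rounds of approximate policy iteration over the entire MDP.

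**Corollary 4.3.** *There is a learner without resets that outputs $\hat\pi$ with*
$$V(\hat\pi)\ge\inf_{\pi\in\mathcal G_J}V(\pi)-\varepsilon .$$
*Its number of oracle queries and its inverse accuracy $1/\alpha$ are at most $(H|\mathcal A|/\beta)^{O(J+1)}\,\mathrm{poly}(1/\varepsilon)$.*

The proof is in Appendix B. The next two observations, proved in Appendix A, explain the form of the benchmark and of the oracle. In both, $W$ bounds the learner's total number of episodes and oracle queries, $\alpha\le1$, and computation is unrestricted.

**Observation 4.4.** *The exact value of a planner cannot always be matched. There is a family of MDPs with horizon $2k$ on which one planner earns at least $1-k2^{-k}$ with $O(k^2)$ calls. Every learner with access to $\mathcal O_\alpha$ earns at most $(1+4W/\alpha)2^{-k}$ for some MDP in the family and some valid oracle.*

In this example the planner reads a password at the end of an exponentially unlikely run of coin tosses. The example also shows that our oracle does not make optimal policies learnable.

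**Observation 4.5.** *Value functions are not enough. Restrict the oracle so that each query's input is the history of the sampled episode at a specified depth. There is a family of MDPs with horizon $2$ on which one fixed-shape planner earns at least $1-2^{-k}$ with $O(k)$ calls and $L=O(k^2)$. Every learner earns $O(W^22^{-k}/\alpha)$ for some MDP in the family and some valid restricted oracle.*

The restricted oracle can estimate the value function of any policy, for any reward, under any roll-in policy. In particular, it answers every query made by MaxIteration. By Corollary 4.2, the oracle of Definition 2.2 solves the same family with polynomially many queries.

## 5 Conclusion

GraftIteration turns any planner that uses resets into a learner that uses ordinary episodes and batch regression. Beyond an arbitrarily small error, the only performance lost is that which depends on observations from histories out of reach of every policy. Competing with max-following is one instance of this general reduction.

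**Limitations and Future Work.** The regression problems depend on the planner and on earlier regressors, so the assumption is stronger than learnability of constituent values. Some of these problems may be hard. For example, a planner can choose its actions by applying a one-way function to its coins. It would be useful to identify natural planners and function classes for which all the targets are efficiently learnable.

The polynomial in Theorem 3.1 is large, and we have not tested the algorithm experimentally. Our planners may revisit states they have seen, but may not jump to arbitrary states. We also do not settle the question of Hussing et al. of whether their oracle is necessary for max-following itself.

## References

- T. Anthony, Z. Tian, D. Barber. Thinking fast and slow with deep learning and tree search. NeurIPS, 2017.
- H. S. Chang, R. Givan, E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.
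- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- J. Håstad, R. Pass, D. Wikström, K. Pietrzak. An efficient parallel repetition theorem. TCC, 2010.
- M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739, 2024.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- L. Kocsis, C. Szepesvári. Bandit based Monte-Carlo planning. ECML, 2006.
- C. Laidlaw, B. Zhu, S. Russell, A. Dragan. The effective horizon explains deep RL performance in stochastic environments. ICLR, 2024.
- G. Li, Y. Chen, Y. Chi, Y. Gu, Y. Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. NeurIPS, 2021.
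- M. Littman, R. Sutton, S. Singh. Predictive representations of state. NeurIPS, 2001.
- R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.
- Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- D. Rohatgi, D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- S. Ross, J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. ICML, 2012.
- J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
- B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
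- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

## A MDP Examples

### A.1 Proof of Observation 4.4

For $\theta\in\{0,1\}^k$, define $\mathcal M_\theta$ as follows. In the first $k$ steps the agent types a binary word, and it receives reward one if the word is $\theta$. Each of the next $k$ steps tosses a visible fair coin. If all the coins are heads, the final state displays $\theta$.

The planner types any word, repeats each toss $k$ times, and continues from a node showing heads. It reads $\theta$ with probability at least $1-k2^{-k}$, and then commits to typing it.

Let $\mathcal M_\varnothing$ be the same MDP with no reward and no display. Any fixed way of playing one episode can be coupled in $\mathcal M_\theta$ and $\mathcal M_\varnothing$ so that the episodes differ only if $\theta$ is typed or all coins are heads. Call this probability $\tau_\theta$. Its mean over uniform $\theta$ is at most $2^{1-k}$.

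For a query, let $f_\theta$ and $f_\varnothing$ be the regression functions in the two MDPs. Then
$$\mathbb E_{\mathcal M_\theta}\big[(f_\varnothing-f_\theta)^2\big]=\mathbb E_{\mathcal M_\theta}\big[(f_\varnothing-y)^2-(f_\theta-y)^2\big]\le2\tau_\theta,$$
because the last integrand lies in $[-1,1]$ and has nonpositive mean in $\mathcal M_\varnothing$. By Markov's inequality, $f_\varnothing$ is a valid answer for all but a $2^{2-k}/\alpha$ fraction of $\theta$.

Let the oracle return $f_\varnothing$ whenever it is valid. For uniform $\theta$, the learner's run then agrees with its run on $\mathcal M_\varnothing$ except with probability $4W2^{-k}/\alpha$. The policy output by the latter run is independent of $\theta$ and has average return $2^{-k}$. ∎

### A.2 Proof of Observation 4.5

We apply the statistical query lower bound for parities (Kearns, 1998) separately at each state. The first transition ignores the action and draws a uniform context $i\in\{0,1\}^k$. Each context has an independent uniform secret $\theta_i\in\{0,1\}^k$.

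At the second step the agent may *peek*, which reveals a uniform $w\in\{0,1\}^k$ and the parity $\langle w,\theta_i\rangle$. Alternatively it may guess a word, and earns one if the word is $\theta_i$. Either action ends the episode. States record the history.

The planner commits the first step, peeks $2k$ times, solves the linear system, and commits to its solution. The vectors span $\mathbb F_2^k$ with probability at least $1-2^{-k}$.

Define *reference answers* by treating the parity as an independent fair bit and every guess as wrong. At depth two the input is the whole episode, so the target is determined by the sampler alone. There the reference answer is this target.

At a depth-one history with context $i$, the true target minus the reference answer has the form
$$2^{-k}\sum_w\psi(w)(-1)^{\langle w,\theta_i\rangle}+\sigma(\theta_i)\Delta(\theta_i).$$
Here $|\psi|\le\frac12$, $|\Delta|\le1$, and $\sigma(v)$ is the probability of guessing $v$. All three functions are determined by the sampler. For uniform $\theta_i$, the first term has mean square at most $2^{-k}/4$, by orthogonality of parities. The second has mean square at most $2^{-k}$. Their sum therefore has mean square at most $3\cdot2^{-k}$.

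Consider a run in which the oracle always gives reference answers. Given the learner's view, the secrets of all but at most $W$ contexts remain uniform. So each answer at depth one has expected squared error at most $(W+3)2^{-k}$. By Jensen's inequality, the same holds at depth zero. The output policy has expected return at most $(W+1)2^{-k}$.

Now let the oracle give the reference answer whenever it is valid. By Markov's inequality and a union bound, this changes the run with probability at most $W(W+3)2^{-k}/\alpha$. ∎

## B Additional Proofs

**Proof of Lemma 4.1.** Fix a $\delta$-faithful simulator with negligible set $R$. Its run can be coupled with the exact run until the first call whose parent's history lies in $R$. It suffices to show that the exact run has such a call with probability at most $n\delta$.

Suppose the planner has fixed shape. Condition on its coins, which fixes the nodes on the path to $u_t$. Each state on this path is drawn from $P$ conditionally on everything before it. The history of $u_t$ therefore has the law generated by a policy, namely the one that draws each action from its conditional law given the preceding history. It lies in $R$ with probability at most $\delta$. A union bound over $t$ finishes this case.

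Suppose instead that all transitions after the first are deterministic. For an action $a$, let $Y_a$ be the set of states $s$ such that some history of positive probability beginning with $(s_0,a,s)$ lies in $R$. A policy can play $a$ and then follow such a history whenever one exists, so $P(Y_a\mid s_0,a)\le\delta$.

The root is outside $R$ because $\delta<1$. Thus the tree meets $R$ only if some call at the root, with some action $a$, produces a state in $Y_a$. Each call does so with conditional probability at most $\delta$. ∎

**Proof of Corollary 4.3.** Append the last reward to the state, and let the observation be this reward rounded down to a multiple of $\beta/(4H)$. Put $k=\lceil8\ln(2|\mathcal A|)/\beta^2\rceil$.

Suppose we compare at most $|\mathcal A|$ options using $k$ independent rollouts of each. By Hoeffding's lemma, the expected maximum sampling error is at most $\sqrt{\ln(2|\mathcal A|)/(2k)}\le\beta/4$. Rounding adds at most $\beta/4$. So the empirically best option is within $\beta$ of the best in expectation.

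Let $\mathcal P_0$ choose a constituent in this way at every step. Let $\mathcal P_{j+1}$ choose an action in this way, using $\mathcal P_j$ to continue each rollout. Every decision uses fresh samples, so $\mathcal P_j$ implements a randomized Markov policy. By induction, this policy lies in $\mathcal G_j$.

These planners have fixed shape, and their numbers of calls satisfy
$$n_0\le H(1+KkH),\qquad n_{j+1}\le H\big(1+|\mathcal A|k(1+n_j)\big).$$
Hence $n_J\le(H|\mathcal A|/\beta)^{O(J+1)}$. Applying Corollary 4.2 to $\mathcal P_J$ with accuracy $\varepsilon/2$ completes the proof. ∎
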